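# Summary Causal DAGs via the Chain Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary causal DAG groups the variables of a causal DAG into clusters. The main theorem of Zeng et al. (2025) states that a summary has the same conditional independence content as its canonical causal DAG, which is obtained from the input by adding edges. The original proof follows parents, children and descendants through a contraction and then splits into cases. We show that, once the variables are listed cluster by cluster, the theorem is the chain rule applied to each cluster. Our proof uses only the semi-graphoid axioms and covers every summary and every topological order. We deduce the accompanying theorems on $s$-separation and do-calculus. We also give a one-step reduction showing that minimizing the number of added edges is NP-hard.

## 1 Introduction

Causal DAGs record the assumptions under which causal effects can be estimated from data [10]. A large DAG is hard to inspect, so Zeng, Cafarella, Kenig, Markakis, Youngmann and Salimi [14] proposed replacing it with a smaller DAG over clusters of variables.

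Their framework rests on one result [14, Theorem 4.1]: the recursive basis of a summary is equivalent to that of an ordinary DAG on the original variables, the *canonical causal DAG*. This theorem justifies the cost function of their algorithm, and they derive their separation and do-calculus theorems from it.

The proof in [14] is written for the contraction of two nodes. Two lemmas supply twelve relations among parent, child, descendant and non-descendant sets. Each direction of the equivalence is then divided into cases, according to where the merged node occurs in a statement. A small instance suggests a shorter route.

**Example 1.** Take the running example of [14], with edges $A\to B$, $A\to C$, $B\to D$, $C\to D$, $D\to E$, and the summary $A\to BC\to DE$. The summary's basis has one nontrivial statement, $(DE\perp A\mid BC)$. The canonical causal DAG adds $B\to C$, $B\to E$ and $C\to E$. Its nontrivial basis statements are $(D\perp A\mid BC)$ and $(E\perp A\mid BCD)$. The two bases are the two sides of the chain rule. ∎

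We show that this happens for every summary. The theorems below are due to earlier work, apart from small extensions that we point out. Our contribution is the proofs, which appear in Appendix B.

**The Equivalence Theorem.** We prove the main theorem of [14] from the chain rule alone. The proof needs no descendant sets, paths, case analysis or cited theorems (Section 4.1 and Appendix B.2).

**Inference over Summaries.** We deduce the soundness and completeness of $s$-separation and of do-calculus (Sections 4.2 and 5).

**Hardness.** We prove the hardness theorem of [14] with one reduction and one counting identity (Section 3.2).

## 2 Background

Let $\mathbf V$ be a finite set of variables. Juxtaposition of sets denotes their union.

**Conditional Independence.** A *CI statement* $(\mathbf A\perp\mathbf B\mid\mathbf C)$ involves three disjoint subsets of $\mathbf V$. Two sets of statements are *equivalent*, written $\Sigma\equiv\Sigma'$, if each can be derived from the other by the semi-graphoid axioms (Appendix A). These axioms are valid for probability distributions, so equivalent sets also hold in exactly the same distributions.

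**The Recursive Basis.** Let $\mathcal D$ be a DAG whose nodes are disjoint nonempty sets of variables. In an ordinary DAG these sets are singletons. Fix a topological order. For a node $N$, let $\pi(N)$ be the union of its parents, and let $\rho(N)$ be the union of the other nodes that precede it. The *recursive basis* (RB) is

$$\Sigma_{\rm RB}(\mathcal D)=\{(N\perp\rho(N)\mid\pi(N)) : N\text{ a node of }\mathcal D\}.$$

**$d$-Separation.** A *trail* is a path that may traverse edges in either direction. It is *active* given $\mathbf Z$ if each of its head-to-head nodes is in $\mathbf Z$ or has a descendant there, and none of its other nodes is in $\mathbf Z$. Disjoint sets $\mathbf X,\mathbf Y$ outside $\mathbf Z$ are *$d$-separated* by $\mathbf Z$ if no active trail joins them. We write $I(\mathcal D)$ for the set of these separations $(\mathbf X\perp\mathbf Y\mid\mathbf Z)$.

The next two facts are used for the consequences of the main theorem, but not for the theorem itself.

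**Fact 1** ([5, 12]). *For an ordinary DAG $\mathcal D$ with any topological order, $I(\mathcal D)$ is the smallest semi-graphoid containing $\Sigma_{\rm RB}(\mathcal D)$.*

**Do-Calculus.** For disjoint node sets $\mathbf X,\mathbf Y,\mathbf Z,\mathbf W$ of a DAG $\mathcal D$, define three subgraphs:

- $\mathcal D^1$ is $\mathcal D$ without the edges entering nodes of $\mathbf X$.
- $\mathcal D^2$ is $\mathcal D^1$ without the edges leaving nodes of $\mathbf Z$.
- $\mathcal D^3$ is $\mathcal D^1$ without the edges entering nodes of $\mathbf Z(\mathbf W)$. Here $\mathbf Z(\mathbf W)$ consists of the nodes of $\mathbf Z$ that have no directed path to $\mathbf W$ in $\mathcal D^1$.

**Fact 2** ([10, Theorem 3.4.1]). *Let $\mathcal G$ be a causal DAG with interventional distributions $P(\cdot\mid do(\cdot))$. If $(\mathbf Y\perp\mathbf Z\mid\mathbf{XW})\in I(\mathcal G^i)$, then $R_i$ holds wherever both sides are defined:*

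$$
\begin{aligned}
R_1:&\quad P(\mathbf Y\mid do(\mathbf X),\mathbf Z,\mathbf W)=P(\mathbf Y\mid do(\mathbf X),\mathbf W),\\
R_2:&\quad P(\mathbf Y\mid do(\mathbf X),do(\mathbf Z),\mathbf W)=P(\mathbf Y\mid do(\mathbf X),\mathbf Z,\mathbf W),\\
R_3:&\quad P(\mathbf Y\mid do(\mathbf X),do(\mathbf Z),\mathbf W)=P(\mathbf Y\mid do(\mathbf X),\mathbf W).
\end{aligned}
$$

## 3 Problem Formulation

We use the notions of [14]. Throughout, $\mathcal G$ is a DAG on $\mathbf V$.

### 3.1 Summary Causal DAGs

**Definition 1** (Summary DAG). A *summary* of $\mathcal G$ consists of a DAG $\mathcal H$ and a map $f$ from $\mathbf V$ onto its nodes, such that every edge $U\to W$ of $\mathcal G$ has either $f(U)=f(W)$ or $f(U)\to f(W)$ in $\mathcal H$. Any DAG on $\mathbf V$ that has $(\mathcal H,f)$ as a summary is *compatible* with it.

We identify a node $C$ of $\mathcal H$ with its *cluster* $f^{-1}(C)$. In this way $\Sigma_{\rm RB}(\mathcal H)$ becomes a set of statements over $\mathbf V$.

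### 3.2 The Summarization Problem

The *cost* of a summary is

$$\operatorname{cost}(\mathcal H)=\sum_{C}\binom{|C|}{2}+\sum_{C\to C'\text{ in }\mathcal H}|C||C'|-|E(\mathcal G)|. \tag{1}$$

This is the number of edges that the canonical causal DAG of Section 4.1 adds to $\mathcal G$. Section 4.1 and Appendix B of [14] specify that its hardness theorem concerns this quantity.

**Theorem 3.1** ([14, Theorem 3.2]). *Given $\mathcal G$, $k$ and $\tau$, it is NP-complete to decide whether $\mathcal G$ has a summary with at most $k$ nodes and cost at most $\tau$. This remains true if exactly $k$ nodes are required, and if only the edges added inside clusters are counted.*

**Proof Intuition.** With $k$ clusters available, the best conceivable value of (1) is reached when the clusters have equal size and no edges between them. Reaching it means packing the connected components of $\mathcal G$ into $k$ equal bins.

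## 4 Contraction as Edge Addition

We now state the main theorem and use it to read independences from a summary.

### 4.1 The Canonical Causal DAG

**Definition 2** (Canonical Causal DAG). Let $(\mathcal H,f)$ be a summary of $\mathcal G$. Order each cluster internally by a fixed topological order of $\mathcal G$. The graph $\mathcal G_{\mathcal H}$ on $\mathbf V$ has an edge $U\to W$ exactly when

1. $f(U)\to f(W)$ in $\mathcal H$, or
2. $f(U)=f(W)$ and $U$ precedes $W$ in that cluster.

The definition in [14] also lists the edges of $\mathcal G$. By Definition 1 each of them already satisfies condition 1 or 2, so the two definitions agree and $\mathcal G\subseteq\mathcal G_{\mathcal H}$.

**Theorem 4.1** (Main Theorem; [14, Theorem 4.1]). *For every summary $(\mathcal H,f)$ of $\mathcal G$, the graph $\mathcal G_{\mathcal H}$ is acyclic, and*

$$\Sigma_{\rm RB}(\mathcal H)\equiv\Sigma_{\rm RB}(\mathcal G_{\mathcal H})$$

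*for any topological orders of $\mathcal H$ and $\mathcal G_{\mathcal H}$.*

**Proof Intuition.** List the variables one cluster at a time. All members of a cluster then have the same non-parent predecessors, while their parent sets grow by one member at each step. Their basis statements are therefore the successive terms in the chain-rule expansion of the cluster's own statement.

### 4.2 $s$-Separation

Let $\mathbf X,\mathbf Y,\mathbf Z$ be disjoint sets of nodes of $\mathcal H$. Then $\mathbf X$ and $\mathbf Y$ are *$s$-separated* by $\mathbf Z$ if $f^{-1}(\mathbf X)$ and $f^{-1}(\mathbf Y)$ are $d$-separated by $f^{-1}(\mathbf Z)$ in every compatible DAG.

**Theorem 4.2** (Soundness and Completeness of $s$-Separation). *Let $(\mathcal H,f)$ be a summary of $\mathcal G$.*

*(a) A statement over $\mathbf V$ lies in $I(\mathcal G_{\mathcal H})$ if and only if it lies in $I(\mathcal G')$ for every compatible $\mathcal G'$.*

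*(b) For sets of nodes of $\mathcal H$, $s$-separation coincides with $d$-separation in $\mathcal H$.*

Part (b) is Theorem 4.2 of [14]. Part (a) also covers statements that split clusters, which the $s$-separation algorithm of [14] returns.

## 5 Do-Calculus over Summaries

Let $(\mathcal H,f)$ be a summary of a causal DAG $\mathcal G$, let $\mathbf X,\mathbf Y,\mathbf Z,\mathbf W$ be disjoint sets of nodes of $\mathcal H$, and let $i\in\{1,2,3\}$. In a probability or in a DAG on $\mathbf V$, these sets stand for their preimages under $f$.

**Theorem 5.1** (Soundness; [14, Theorem 6.1]). *If $(\mathbf Y\perp\mathbf Z\mid\mathbf{XW})\in I(\mathcal H^i)$, then $R_i$ holds for the interventional distributions of $\mathcal G$.*

One may instead compute $\mathbf Z(\mathbf W)$ in $\mathcal H$ rather than in $\mathcal H^1$. This can only retain more edges and so strengthen the premise. Hence the theorem covers that convention too.

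**Theorem 5.2** (Completeness). *If $(\mathbf Y\perp\mathbf Z\mid\mathbf{XW})\notin I(\mathcal H^i)$, then this separation also fails in $(\mathcal G')^i$ for a compatible DAG $\mathcal G'$, namely $\mathcal G'=\mathcal G_{\mathcal H}$.*

The case $i=1$ is Theorem 6.2 of [14].

## 6 Related Work

**The Equivalence Theorem.** The only earlier proof of Theorem 4.1 that we know is in [14]. It already applies the chain rule to the statement of the merged node. Our observation is that, in a cluster-by-cluster order, this step accounts for every statement.

The ingredients are classical. The chain rule for conditional independence appears in [3]. Lemma B.1, on changing the order, follows from [7, 12], and we reprove it by the standard device of adjacent swaps. For densities, the corresponding idea of factorizing block by block and then within each block is familiar from chain graphs [6]. Our argument needs neither densities nor a factorization theorem.

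**Graphs over Groups of Variables.** Parviainen and Kaski [9] study when a DAG over groups captures the independences among those groups. Anand et al. [1] proved soundness and completeness of $d$-separation and do-calculus for cluster DAGs before [14], allowing bidirected edges. Wahl et al. [13] extend the separation result to cyclic graphs by coarsening walks. Madaleno et al. [8] show that a distribution Markov to a DAG is Markov to its coarsenings. These results concern whole clusters, whereas the RB of $\mathcal G_{\mathcal H}$ splits them. Tabell et al. [11] address the different task of finding clusters that preserve identifiability.

**Hardness of Partitioning.** Encoding 3-Partition by disjoint cliques is a construction of Andreev and Räcke [2] for balanced graph partitioning. In our setting the objective itself enforces balance.

The argument in [14] starts from $k$-Max-Cut and passes through two intermediate problems. It counts only edges added inside clusters and does not check that the summary is acyclic. Hardness for that count does not automatically transfer to (1). For example, if $\mathcal G$ is connected and $k=2$, every canonical DAG is complete and (1) is constant. Our reduction treats both counts and produces acyclic summaries.

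## 7 Conclusions & Limitations

In a suitable order, the RB of the canonical causal DAG is the chain-rule expansion of the RB of the summary. The separation and do-calculus theorems follow from this and two classical facts.

We treat DAGs, as the theorems quoted from [14] do, and do not pursue its remarks on mixed graphs. In Theorem 3.1 the bound $k$ is part of the input. Problem 1 of [14] is phrased in terms of an RB that is maximal under implication. Like the hardness proof in [14], ours concerns edge counts, and we make no claim about the complexity of finding a summary that is merely maximal.

## Appendix A. The Semi-Graphoid Axioms

A *semi-graphoid* is a set of CI statements that contains every $(\mathbf A\perp\emptyset\mid\mathbf C)$, is symmetric in the two sides of $\perp$, and obeys the *chain rule*

$$(\mathbf A_1\mathbf A_2\perp\mathbf B\mid\mathbf C)\iff(\mathbf A_1\perp\mathbf B\mid\mathbf C)\ \text{ and }\ (\mathbf A_2\perp\mathbf B\mid\mathbf C\mathbf A_1). \tag{2}$$

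The forward direction comprises decomposition and weak union, and the backward direction is contraction. By symmetry, (2) may be applied on either side of $\perp$.

## Appendix B. Proofs

### B.1 Proofs for Section 3

**Proof of Theorem 3.1.** A summary is a certificate that can be checked in polynomial time, so the problem is in NP.

We reduce from 3-Partition. Its input consists of positive integers $b,a_1,\dots,a_{3k}$ with $b/4<a_i<b/2$ and $\sum_i a_i=kb$. The question is whether the $a_i$ can be split into $k$ groups of sum $b$. This is NP-complete even when the numbers are written in unary [4].

Let $\mathcal G$ be the disjoint union of complete DAGs on $a_1,\dots,a_{3k}$ nodes, and put $\tau=k\binom b2-|E(\mathcal G)|$. Consider a summary with at most $k$ clusters, and list their sizes as $c_1,\dots,c_k$, padding with zeros. Since $\sum_jc_j=kb$, equation (1) becomes

$$\operatorname{cost}(\mathcal H)=\tau+\frac12\sum_{j=1}^k(c_j-b)^2+\sum_{C\to C'\text{ in }\mathcal H}|C||C'|.$$

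The cost is therefore at most $\tau$ exactly when $\mathcal H$ has $k$ clusters of size $b$ and no edges. An edgeless $\mathcal H$ is a summary exactly when each cluster is a union of components of $\mathcal G$. So such a summary exists if and only if the 3-Partition instance is solvable. Any such summary has exactly $k$ nodes.

Now count only the edges added inside clusters. This count is at most the cost, so a solvable instance still meets the bound $\tau$.

Conversely, suppose that a summary meets the bound, and regard its clusters as $k$ possibly empty parts. The count is the number of pairs of nodes that share a part but lie in different components. Take each component in turn, and move all of it into a part that holds the fewest nodes of other components. This never increases the count. At the end no component is split, so the nonempty parts form an edgeless summary. Its cost equals its count and is at most $\tau$. Hence the instance is solvable. ∎

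### B.2 Proofs for Section 4

We first check that the choice of topological order does not matter.

**Lemma B.1.** *Any two topological orders of a DAG give equivalent RBs.*

**Proof.** Suppose first that the orders differ by swapping consecutive nodes $M$ and $N$. Neither is a parent of the other. So $P=\pi(M)$ and $Q=\pi(N)$ lie in the union $S$ of the nodes preceding both. Only the statements of $M$ and $N$ change. With $M$ first, they are $(M\perp S\setminus P\mid P)$ and $(N\perp (S\setminus Q)M\mid Q)$. By (2), this pair is equivalent to

$$(M\perp S\setminus P\mid P),\qquad(N\perp S\setminus Q\mid Q),\qquad(M\perp N\mid S).$$

This list is symmetric in $(M,P)$ and $(N,Q)$, so it is also equivalent to the pair obtained with $N$ first.

In general, if the orders differ, then two nodes that are consecutive in the first order are reversed in the second. No edge joins them, so swapping them gives a topological order with one fewer reversed pair. Repeat until the orders agree. ∎

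**Proof of Theorem 4.1.** Take the given topological order of $\mathcal H$, and replace each cluster by its members in their internal order. Both kinds of edges in Definition 2 point forward in this list. Hence $\mathcal G_{\mathcal H}$ is acyclic, and by Lemma B.1 we may compute its RB in this order.

Let $C$ be a cluster with members $X_1,\dots,X_m$ in order, and let $(C\perp R\mid P)$ be its statement in $\Sigma_{\rm RB}(\mathcal H)$. The variables preceding $X_j$ are $RPX_1\cdots X_{j-1}$. Its parents in $\mathcal G_{\mathcal H}$ are $PX_1\cdots X_{j-1}$. So its statement in $\Sigma_{\rm RB}(\mathcal G_{\mathcal H})$ is $(X_j\perp R\mid PX_1\cdots X_{j-1})$. Applying (2) $m-1$ times gives

$$(X_1\cdots X_m\perp R\mid P)\iff(X_j\perp R\mid PX_1\cdots X_{j-1})\ \text{ for all }j=1,\dots,m.$$

As $C$ ranges over the clusters, the left sides make up $\Sigma_{\rm RB}(\mathcal H)$ and the right sides make up $\Sigma_{\rm RB}(\mathcal G_{\mathcal H})$. ∎

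This completes the proof of the main theorem. For its consequences we use one observation about trails.

**Lemma B.2.** *Let $\mathcal D$ be a subgraph of a DAG $\mathcal D'$, and let $\mathbf Z'$ be a set of nodes of $\mathcal D'$ whose members in $\mathcal D$ form $\mathbf Z$. A trail that is active in $\mathcal D$ given $\mathbf Z$ is active in $\mathcal D'$ given $\mathbf Z'$.*

**Proof.** The trail has the same head-to-head nodes, their directed paths to $\mathbf Z$ persist, and its other nodes remain outside $\mathbf Z'$. ∎

**Proof of Theorem 4.2.** (a) The DAG $\mathcal G_{\mathcal H}$ is itself compatible, which gives the "if" direction. Now let $\mathcal G'$ be compatible, with its own canonical DAG $\mathcal G'_{\mathcal H}\supseteq\mathcal G'$. Theorem 4.1 gives

$$\Sigma_{\rm RB}(\mathcal G_{\mathcal H})\equiv\Sigma_{\rm RB}(\mathcal H)\equiv\Sigma_{\rm RB}(\mathcal G'_{\mathcal H}).$$

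By Fact 1 and Lemma B.2, $I(\mathcal G_{\mathcal H})=I(\mathcal G'_{\mathcal H})\subseteq I(\mathcal G')$.

(b) By (a), the $s$-separations are the statements over the nodes of $\mathcal H$ whose preimages lie in $I(\mathcal G_{\mathcal H})$. They form a semi-graphoid, because $I(\mathcal G_{\mathcal H})$ is one and $f^{-1}$ preserves unions and disjointness. They include the RB of $\mathcal H$, by Theorem 4.1 and Fact 1. Applying Fact 1 to $\mathcal H$, with each node regarded as a single variable, shows that they include $I(\mathcal H)$.

Conversely, choose one representative from each cluster. The representatives span a copy of $\mathcal H$ in $\mathcal G_{\mathcal H}$. By Lemma B.2, a trail from $\mathbf X$ to $\mathbf Y$ that is active in $\mathcal H$ given $\mathbf Z$ has a copy that is active in $\mathcal G_{\mathcal H}$ given $f^{-1}(\mathbf Z)$. Thus a statement outside $I(\mathcal H)$ is not an $s$-separation. ∎

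### B.3 Proofs for Section 5

**Proof of Theorem 5.1.** We claim that $(\mathcal H^i,f)$ is a summary of $\mathcal G^i$. It suffices to show that whenever an edge of $\mathcal H$ is deleted, so is every edge of $\mathcal G$ that maps to it.

For $i=1,2$ this is immediate from the definitions. For $i=3$, the case $i=1$ shows that a directed path to $f^{-1}(\mathbf W)$ in $\mathcal G^1$ maps to a directed path to $\mathbf W$ in $\mathcal H^1$, once steps inside clusters are dropped. So if a cluster lies in $\mathbf Z(\mathbf W)$, none of its members has such a path, and all edges entering them are deleted in $\mathcal G^3$.

Theorem 4.2(b) now transfers the separation from $\mathcal H^i$ to $\mathcal G^i$, and Fact 2 gives $R_i$. ∎

**Proof of Theorem 5.2.** Consider again the copy of $\mathcal H$ on the representatives. For $i=1,2$, the copy of every edge of $\mathcal H^i$ survives in $(\mathcal G_{\mathcal H})^i$ by definition. The same holds for $i=3$: if a node of $\mathbf Z$ has a directed path to $\mathbf W$ in $\mathcal H^1$, then its representative has the copied path in $(\mathcal G_{\mathcal H})^1$ and keeps its incoming edges.

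Thus $(\mathcal G_{\mathcal H})^i$ contains a copy of $\mathcal H^i$. Lemma B.2 carries an active trail from $\mathbf Y$ to $\mathbf Z$ given $\mathbf{XW}$ over to $(\mathcal G_{\mathcal H})^i$. ∎
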